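\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ff}[2]{{#1}^{\underline{#2}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cat}{Cat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The multipartite bosonic induced ensemble]{Spectral clusters and the PPT threshold for the\\ multipartite bosonic induced ensemble}
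\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the partial transposition of a random state of $r\ge2$ bosons with $N\ge2$ levels, induced by an environment of dimension $M$. For fixed $r$, any bipartition, $N\to\infty$ and $M\sim cN^r$, we show that the spectrum splits into semicircular clusters living on different scales, together with one Gaussian outlier when the two parts have equal size. We locate both edges of every cluster. We then let the number of bosons vary and find an explicit threshold $M_*(N,r)$, valid whenever $N+r\to\infty$ and $M\sim cM_*$. If $c>1$ the state typically has positive partial transposition across all bipartitions, and if $0<c<1$ it typically does not. For qubits, $M_*\sim\frac2\pi\,4^r(\log r)/r$.
\end{abstract}

\maketitle

{\bf Keywords:} bosonic random states, partial transposition, entanglement thresholds, extreme eigenvalues

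\tableofcontents

\section{Introduction}

A system of $r$ identical bosons with $N$ internal levels is described by the symmetric subspace of $(\C^N)^{\otimes r}$. When the system is coupled to an unknown environment of dimension $M$, a natural model for its state is the marginal of a uniformly random pure state of the whole \cite{ZS}. The larger the environment, the more mixed this marginal is. One would like to know at which value of $M$ the \emph{positive partial transpose} (PPT) criterion \cite{Peres,HHH} stops detecting entanglement.

For two distinguishable particles, Aubrun \cite{Aubrun} showed that this happens at $M\sim4N^2$. Dartois, Nechita and Tanasa \cite{DNT} introduced the \emph{bosonic induced ensemble} and treated two bosons with $M\sim cN^2$. Their main theorem says that the partial transposition has one large eigenvalue and a shifted semicircular bulk, so that the state is typically not PPT for $c<4$. They left open the convergence of the smallest eigenvalue, and with it the case $c>4$. They also left open the case $r\ge3$, where they expected the spectrum to split at several scales. Since then, the spectrum of the partially transposed \emph{average} state has been computed, for qubits in \cite{LSBM} and in general in \cite{CGBBP}, and the ensemble has been explored numerically for a few qubits \cite{LDB}. To our knowledge, neither question has been answered.

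We answer both, and we go on to compute the PPT threshold with no relation imposed between $r$ and $N$. Here is an informal version of Theorems \ref{thm:clusters} and \ref{thm:threshold}.

\begin{theorem}
Let $\rho$ belong to the bosonic induced ensemble of parameters $(N,M,r)$, with $N,r\ge2$, and let $c\in(0,\infty)$.
\begin{itemize}
\item Fix a bipartition $r=a+b$ with $1\le a\le b$, and let $N\to\infty$, $M\sim cN^r$. Apart from the zero eigenvalues forced by symmetry, the partial transposition of $\rho$ has $a+1$ \emph{clusters} of eigenvalues, at the scales $N^{j-r}$, $0\le j\le a$. Once centred and rescaled, each cluster is semicircular and has no outliers. The only exception is the last cluster when $a=b$: it is a single eigenvalue, with Gaussian fluctuations.
\item There is an explicit number $M_*(N,r)$ such that, if $N+r\to\infty$ and $M\sim cM_*$, the probability that $\rho$ is PPT across all bipartitions tends to $1$ for $c>1$ and to $0$ for $c<1$.
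\end{itemize}
\end{theorem}

The threshold has two phases. When $N$ is not too small, positivity is lost at the edge of a semicircle, as in \cite{Aubrun}. When $N$ is fixed and $r\to\infty$, it is lost because one matrix element $\langle x^{\otimes r},\rho\,y^{\otimes r}\rangle$ with $x\perp y$ is unusually large. The two mechanisms compete when $4^N\asymp N\log r$. There the answer involves the function $s+1/s$ of spiked random matrix theory \cite{BBP,Peche}, although no spike has been planted. Related effects are known for random Toeplitz matrices \cite{SV} and for sparse random graphs \cite{ADK}. Flattenings of random tensors of fixed order are studied in \cite{DMN,SMG}.

In place of the graph polynomials of \cite{DNT}, we decompose the partial transposition into blocks under the unitary group. We pass from Wishart to Gaussian matrices with the results of Brailovskaya and van Handel \cite{BvH} and of Aubrun, Szarek and Ye \cite{ASY}. The semicircular phase is an instance of intrinsic freeness \cite{BBvH}, for which we use a short argument of the Fock space type developed in \cite{BKNPW}. The other phase and the crossover require two further tools: an exact localization identity, and an entropy bound for symmetric tensors.

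Section \ref{sec:def} fixes the notation, and Section \ref{sec:main} contains the precise statements. Sections \ref{sec:cov} and \ref{sec:gauss} deal with covariances and Gaussian moments. Section \ref{sec:fixed} concerns a fixed number of bosons, while Sections \ref{sec:loc}, \ref{sec:entropy} and \ref{sec:edge} concern $r\to\infty$. The two theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:concl} lists some remaining questions.

\section{Bosonic states, cuts, harmonic tensors}\label{sec:def}

Throughout, $N,r\ge2$ and $n:=N+r-1$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\tr$ for the normalized trace, and $\ff xk=x(x-1)\cdots(x-k+1)$. The letter $C$ denotes constants which may change from line to line.

Let $S_k\subseteq(\C^N)^{\otimes k}$ be the symmetric subspace, of dimension $D_k=\binom{N+k-1}{k}$, and put $D_{-1}=0$. The projection on $S_r$ is
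\begin{equation}\label{eq:P}
P=D_r\int (xx^*)^{\otimes r}\dd x,
\end{equation}
where $\mathrm dx$ is the uniform probability measure on the unit sphere of $\C^N$.

\begin{definition}[\cite{DNT}]
Let $G:\C^M\to S_r$ have independent standard complex Gaussian entries, and let $W=GG^*$. The \emph{bosonic induced ensemble} of parameters $(N,M,r)$ is the law of $\rho=W/\Tr W$.
\end{definition}

A \emph{cut} is a pair $(a,b)$ with $1\le a\le b$ and $a+b=r$. It is \emph{balanced} if $a=\lfloor r/2\rfloor$. For an operator $u$ on $S_r$, we denote by $u^\Gamma$ its transposition on the first $a$ tensor factors. This operator is supported on $\cK=\cK_{a,b}:=S_a\otimes S_b$, and we always regard it as acting on $\cK$. Note that $\|u^\Gamma\|_2=\|u\|_2$. A state is PPT across the cut if $\rho^\Gamma\ge0$. By symmetry, the cuts account for all bipartitions.

The unitary group $U(N)$ acts on $\cK$ by $\pi(U)=\bar U^{\otimes a}\otimes U^{\otimes b}$. For unit vectors $x,y$, let $e_{x,y}=\bar x^{\otimes a}\otimes y^{\otimes b}$. Setting $u^U:=(U^*)^{\otimes r}uU^{\otimes r}$, we have
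\begin{equation}\label{eq:equiv}
(u^U)^\Gamma=\pi(U)^*u^\Gamma\pi(U),\qquad \big((yx^*)^{\otimes r}\big)^\Gamma=e_{x,y}e_{y,x}^* .
\end{equation}

Let $J:\cK_{a,b}\to\cK_{a-1,b-1}$ be $\sqrt{ab}$ times the contraction of an index of the first group with an index of the second. In terms of annihilation operators, $J=\sum_i\mathsf a_i\otimes\mathsf a_i$. Hence $JJ^*-J^*J=N+a+b$ on $\cK_{a,b}$, and $J^*$ is injective. The kernel $\cH_{a,b}$ of $J$ is the space of \emph{harmonic tensors}, and $\cK_{a,b}\cong\cH_{a,b}\oplus\cK_{a-1,b-1}$ as representations. The $\cH_{a,b}$ are irreducible and pairwise inequivalent \cite[Chapter 12]{Rudin}. Thus
\[
\cK=\bigoplus_{j=0}^aV_j,\qquad V_j=(J^*)^j\cH_{a-j,b-j},\qquad d_j:=\dim V_j=D_{a-j}D_{b-j}-D_{a-j-1}D_{b-j-1}.
\]
Let $\Pi_j$ be the projection on $V_j$. For $w\in\cH_{a-j,b-j}$, the commutation relation gives $J(J^*)^iw=i(n-2j+i)(J^*)^{i-1}w$. Therefore
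\begin{equation}\label{eq:JJ}
(J^*)^kJ^k=\sum_{j}\ff jk\,\ff{(n-j)}k\,\Pi_j .
\end{equation}

The spectrum of $\E W^\Gamma=MP^\Gamma$ is known \cite{LSBM,CGBBP}. We include a derivation in our notation.

\begin{lemma}\label{lem:mean}
We have $P^\Gamma=\sum_{j=0}^a\theta_j\Pi_j$, where $\theta_j=\binom nj\big/\binom ra$.
\end{lemma}
\begin{proof}
Sort the permutations of the $r$ factors by the number $k$ of factors sent from the first group to the second. On $\cK$, this writes $P$ as a mixture, with weights $\binom ak\binom bk/\binom ra$, of the compressions of the swaps of $k$ pairs of factors. The partial transposition of such a compression is $(J^*)^kJ^k/(\ff ak\,\ff bk)$. By \eqref{eq:JJ}, the eigenvalue of $\binom raP^\Gamma$ on $V_j$ is $\sum_k\binom jk\binom{n-j}k=\binom nj$.
\end{proof}

\section{The partial transposition for \texorpdfstring{$r$}{r} bosons --- main results}\label{sec:main}

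List the eigenvalues of $W^\Gamma$ on $\cK$ in increasing order, and split the list into consecutive \emph{clusters} of sizes $d_0,\dots,d_a$. Let $\lambda_{j,1}\le\dots\le\lambda_{j,d_j}$ be the $j$-th cluster. Define
\[
m_0=0,\qquad m_j=\frac{j!}{r!}\quad(j\ge1),\qquad \kappa_j=\binom{2j}{j}\binom ra^{-2}\frac1{(a-j)!\,(b-j)!}.
\]

\begin{theorem}\label{thm:clusters}
Fix $r$, a cut $(a,b)$ and $c\in(0,\infty)$. Let $N\to\infty$ with $M\sim cN^r$, and for $0\le j\le a$ put
\[
x_{j,i}=\frac{\lambda_{j,i}-M\theta_j}{N^{r-j}}.
\]
\begin{itemize}
\item If $2j<r$, the measure $d_j^{-1}\sum_i\delta_{x_{j,i}}$ converges weakly, in probability, to the semicircular distribution of mean $m_j$ and variance $c\kappa_j$. Moreover, in probability,
\[
x_{j,1}\to m_j-2\sqrt{c\kappa_j},\qquad x_{j,d_j}\to m_j+2\sqrt{c\kappa_j}.
\]
\item If $2j=r$, then $d_j=1$ and $x_{j,1}$ converges in law to the Gaussian distribution of mean $m_j$ and variance $c\kappa_j$.
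\end{itemize}
\end{theorem}

The case $j=0$ decides the PPT property.

\begin{corollary}\label{cor:fixed}
In the setting of Theorem \ref{thm:clusters}, in probability,
\[
N^{-r}\lambda_{\min}(W^\Gamma)\to\binom ra^{-1}\Big(c-2\sqrt{c/(a!\,b!)}\Big).
\]
Hence $\P[\rho^\Gamma\ge0]$ tends to $1$ if $c>4/(a!\,b!)$ and to $0$ if $c<4/(a!\,b!)$.
\end{corollary}

\begin{remark}
For $r=2$ we recover the outlier and the bulk of \cite{DNT}. In addition, the extreme bulk eigenvalues of $N^{-2}W^\Gamma$ tend to $c/2\pm\sqrt c$, and $(\lambda_{\max}-M(N+1)/2)/N$ is asymptotically Gaussian with mean $1/2$ and variance $c/2$. In general, the balanced cut has $\lceil r/2\rceil$ semicircular clusters in this regime. This agrees with the number $r-1$ suggested in \cite{DNT} only for $r\le3$.
\end{remark}

We now allow $r$ to vary. For the \emph{balanced} cut $(a,b)$, set
\begin{equation}\label{eq:TL}
T=\frac{D_r^2}{D_aD_b+D_{a-1}D_{b-1}},\qquad L=\log d_0=\log\big(D_aD_b-D_{a-1}D_{b-1}\big),
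\end{equation}
and
\[
M_*(N,r)=\binom{r}{\lfloor r/2\rfloor}^2\times\begin{cases}4T&\text{if }L\le T,\\[1mm] (T+L)^2/L&\text{if }L\ge T.\end{cases}
\]

\begin{theorem}\label{thm:threshold}
Consider any sequence of parameters $(N,M,r)$ with $N,r\ge2$, $N+r\to\infty$ and $M/M_*(N,r)\to c\in(0,\infty)$.
\begin{itemize}
\item If $c>1$, then $\P[\rho\text{ is PPT across every cut}]\to1$.
\item If $c<1$, then $\P[\rho\text{ is PPT across the balanced cut}]\to0$. In particular, $\rho$ is entangled with probability tending to one.
\end{itemize}
\end{theorem}

In the two extreme regimes, the formula reads
\[
M_*\sim\frac{4N^r}{\lfloor r/2\rfloor!\,\lceil r/2\rceil!}\quad(r\text{ fixed}),\qquad\qquad M_*\sim\frac{2(2N-3)}{\pi}\,\frac{4^r\log r}{r}\quad(N\text{ fixed}).
\]

\section{Covariance of the blocks}\label{sec:cov}

Let $H$ be a GUE matrix on $S_r$, that is, a standard Gaussian vector in the space of Hermitian operators with the norm $\|\cdot\|_2$. The matrices $W$ and $\sqrt MH$ have the same covariance. By \eqref{eq:equiv} and Schur's lemma, there are numbers $\sigma_{jk}^2$ such that
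\[
\E\,\Pi_jH^\Gamma\Pi_kH^\Gamma\Pi_j=\sigma_{jk}^2\,\Pi_j .
\]
For a general cut we put
\[
\sigma_a^2=\frac{D_r^2}{D_aD_b},\qquad\tau_a^2=\sigma_{00}^2,\qquad q_a=\frac{D_{a-1}D_{b-1}}{D_aD_b}=\frac{ab}{(N-1)n+ab},\qquad T_a=\frac{\sigma_a^2}{1+q_a}.
\]

\begin{proposition}\label{prop:cov}
The following statements hold.
\begin{enumerate}
\item $\E(H^\Gamma)^2=\sigma_a^2I$ and $\sigma_{jk}^2\le d_k$.
\item For fixed $r$ and $N\to\infty$, $\sigma_{jj}^2\sim\kappa_jN^{r-2j}$.
\item $\tau_a^2=T_a\big(1+O(\frac1{N+a})\big)$, with an absolute implied constant.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $t=|\langle x,y\rangle|^2$ and $F_j=\|\Pi_je_{x,y}\|^2$. Computing $\|J^ke_{x,y}\|^2$ with \eqref{eq:JJ}, we obtain
\begin{equation}\label{eq:F}
\sum_{j\ge k}\ff jk\,\ff{(n-j)}k\,F_j=\ff ak\,\ff bk\,t^k,\qquad0\le k\le a.
\end{equation}
This system is triangular, so $F_j$ depends only on $t$. For independent uniform $x,y$, the variable $t$ has density $(N-1)(1-t)^{N-2}$ on $[0,1]$, and $\E t^k=1/D_k$. By \eqref{eq:P} and \eqref{eq:equiv}, for unit vectors $v,w\in\cK$,
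\[
\E|\langle v,H^\Gamma w\rangle|^2=\|P(wv^*)^\Gamma P\|_2^2=D_r^2\iint|\langle v,e_{x,y}\rangle|^2\,|\langle e_{y,x},w\rangle|^2\dd x\dd y .
\]
The middle expression is at most $1$, which gives $\sigma_{jk}^2\le d_k$. Summing over bases of $V_j$ and $V_k$ yields
\begin{equation}\label{eq:sjk}
d_j\,\sigma_{jk}^2=D_r^2\,\E[F_jF_k].
\end{equation}
Since $\sum_kF_k=1$ and $\E F_j=d_j/(D_aD_b)$, we get $\sum_k\sigma_{jk}^2=\sigma_a^2$. The operator $\E(H^\Gamma)^2$ commutes with $\pi$, so (1) follows.

For fixed $r$, equation \eqref{eq:F} and $F_j\ge0$ give $F_k\le C(t/N)^k$. Inserting this bound back in \eqref{eq:F}, we find $F_j=(1+O(1/N))\,\ff aj\,\ff bj\,(t/N)^j/j!$ uniformly in $t$. As $d_j\sim N^{r-2j}/((a-j)!(b-j)!)$, claim (2) follows from \eqref{eq:sjk}.

For (3), the Chu--Vandermonde identity gives $\sum_k(-1)^k\ff jk\,\ff{(n-j)}k/(k!\,\ff{(n-1)}k)=\delta_{j0}$. Together with \eqref{eq:F}, this shows that
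\[
F_0(t)=\sum_{k=0}^a\frac{(-1)^k\,\ff ak\,\ff bk}{k!\,\ff{(n-1)}k}\,t^k={}_2F_1(-a,-b;1-n;t).
\]
Thus $s^aF_0(1/s)$ is the monic Jacobi polynomial of degree $a$ for the weight $s^{b-a}(1-s)^{N-2}$ on $[0,1]$, see \cite[Chapter IV]{Szego}. Its zeros $z_i$ lie in $(0,1)$, and their sum is $\omega:=ab/(n-1)$. Since $F_0(t)=\prod_i(1-z_it)$, we have $(1-t)^\omega\le F_0(t)\le e^{-\omega t}$, whence
\[
\frac{N-1}{N-1+2\omega}\le\E F_0^2=\frac{d_0\tau_a^2}{D_r^2}\le\frac{N-1}{N-2+2\omega}.
\]
On the other hand,
\[
\frac{d_0T_a}{D_r^2}=\frac{1-q_a}{1+q_a}=\frac{N-1}{N-1+2ab/n}.
\]
The three denominators differ by at most $2$. Each is at least a constant times $N+a$, because $ab/n\ge a/3$ when $N-1\le a$.
\end{proof}

\section{Moments of Gaussian matrices}\label{sec:gauss}

We use freely the standard Gaussian inequalities (Poincar\'e, concentration, isoperimetry, Sudakov--Fernique, hypercontractivity), for which we refer to \cite{LT}. We also need three standard consequences and companions of them.
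\begin{itemize}
\item If $f_1,\dots,f_k$ are $1$-Lipschitz functions of $H$, then
\begin{equation}\label{eq:max}
\E\max_if_i\le\max_i\E f_i+\sqrt{2\log k}.
\end{equation}
\item If a centred Gaussian $d\times d'$ matrix $A$ satisfies $\E|\langle v,Aw\rangle|^2\le1$ for all unit $v,w$, a net argument gives
\begin{equation}\label{eq:net}
(\E\|A\|^4)^{1/4}\le C\sqrt{d+d'}.
\end{equation}
\item A centred Hermitian Gaussian $d\times d$ matrix $X$ satisfies the noncommutative Khintchine inequality \cite{Tropp}
\begin{equation}\label{eq:NCK}
\E\|X\|\le\|\E X^2\|^{1/2}\sqrt{2\log(2d)}.
\end{equation}
\end{itemize}

The next lemma belongs to the circle of ideas of \cite{BBvH,BKNPW}, and we claim no novelty for it. Let $\mathrm{SC}$ be the standard semicircular distribution, whose even moments are the Catalan numbers $\Cat_p$.

\begin{lemma}\label{lem:gauss}
Let $X=\Phi(H)$, where $\Phi$ is a real linear map into the Hermitian $d\times d$ matrices with $\|\Phi(u)\|_2\le\|u\|_2$. Assume that $\E X^2\le\tau^2I$.
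\begin{enumerate}
\item For all $p\ge1$, $\|\E X^{2p}\|\le\Cat_p\,(\tau^2+p)^p$.
\item For all $\epsilon>0$, $\E\|X\|\le(2+\epsilon)\tau+C_\epsilon\sqrt{\log(2d)}$.
\item Suppose that $\E X^2=\tau^2I$ and $\tau\to\infty$. Then, for every polynomial $f$,
\[
\langle v,f(X/\tau)w\rangle-\langle v,w\rangle\int f\dd\mathrm{SC}\to0
\]
in $L^2$, uniformly over deterministic unit vectors $v,w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=\sum_ig_iA_i$ with independent standard real Gaussians $g_i$. We have $\|\sum_ic_iA_i\|_2^2\le\sum_i|c_i|^2$ for real $c_i$, and hence for complex $c_i$, since the $A_i$ are Hermitian. On $\C^d$-valued polynomials in the $g_i$, multiplication by $X$ equals $\mathsf C+\mathsf C^*$, where $\mathsf C=\sum_iA_i\otimes\partial_i^*$ raises the order of the Wiener chaos by one. Moreover,
\[
\mathsf C^*\mathsf C=\E X^2\otimes 1+\sum_{i,j}A_iA_j\otimes\partial_j^*\partial_i .
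\]
Let $\Psi$ be in the chaos of order $k$ and put $\Psi_i=\partial_i\Psi$. The quadratic form of the last sum at $\Psi$ is
\[
\E\sum_{x,y,z=1}^d\Big(\sum_i(A_i)_{xy}\Psi_i(z)\Big)\Big(\sum_j(A_j)_{yz}\overline{\Psi_j(x)}\Big).
\]
By Cauchy--Schwarz, its modulus is at most $\E\sum_i\|\Psi_i\|^2=k\,\E\|\Psi\|^2$. So $\|\mathsf C^*\mathsf C-\E X^2\otimes1\|\le k$ on this chaos.

Now $\E X^{2p}$ is the compression of $(\mathsf C+\mathsf C^*)^{2p}$ to the constants. Only the $\Cat_p$ Dyck words contribute, and each of their letters acts with norm at most $\sqrt{\tau^2+p}$. This proves (1). It follows that $\E\|X\|\le2d^{1/2p}\sqrt{\tau^2+p}$, and we get (2) by taking for $p$ a large multiple of $\log(2d)$.

In case (3), we may successively replace adjacent pairs $\mathsf C^*\mathsf C$ by $\tau^2$, each time with an error $O_p(\tau^{2p-2})$. Odd moments vanish, so $\E f(X/\tau)-(\int f\dd\mathrm{SC})I\to0$ in norm. Finally, the Poincar\'e inequality gives
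\[
\Var\langle v,X^kw\rangle\le k\sum_{l<k}\E\,\|X^lv\|^2\|X^{k-1-l}w\|^2=O_k(\tau^{2k-2}),
\]
where we used $\|X^lv\|^4\le\langle v,X^{4l}v\rangle$ and (1).
\end{proof}

\section{The blocks of \texorpdfstring{$W^\Gamma$}{the partial transposition} for a fixed number of bosons}\label{sec:fixed}

In this section we are in the setting of Theorem \ref{thm:clusters}, and constants may depend on $r$ and $c$. Denoting the columns of $G$ by $g_m$, we write
\[
E:=W^\Gamma-MP^\Gamma=\sum_{m=1}^MZ_m,\qquad Z_m=(g_mg_m^*-P)^\Gamma,\qquad E_j:=\Pi_jE\Pi_j\big|_{V_j}.
\]

\begin{theorem}[{Moment universality, \cite[Section 2.2.2]{BvH}}]\label{thm:BvH}
Let $X=Z_0+\sum_{m=1}^MZ_m$, where $Z_0$ is a deterministic Hermitian matrix and $Z_1,\dots,Z_M$ are any independent centred Hermitian random matrices. Let $X'$ be the Gaussian matrix with the same mean and covariance as $X$. For an integer $p\ge1$ and $q\ge2p$,
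\[
\big|(\E\tr X^{2p})^{1/2p}-(\E\tr X'^{\,2p})^{1/2p}\big|\le Cp^2\Big(\sum_{m=1}^M\E\tr|Z_m|^q\Big)^{1/q},
\]
where $C$ is universal.
\end{theorem}

\begin{proposition}\label{prop:diag}
The moments of every fixed order of $N^{-r}\|E\|$ are bounded. If $2j<r$, the empirical spectral distribution of $N^{j-r}E_j$ converges to the centred semicircular distribution of variance $c\kappa_j$, and its extreme eigenvalues converge to $\pm2\sqrt{c\kappa_j}$, all in probability. If $2j=r$, the scalar $N^{j-r}E_j$ is asymptotically a centred Gaussian of variance $c\kappa_j$.
\end{proposition}
\begin{proof}
The norm of $(g_mg_m^*)^\Gamma$ is the squared operator norm of $g_m$ viewed as a $D_a\times D_b$ matrix. By \eqref{eq:net} and Lemma \ref{lem:mean}, $(\E\|Z_m\|^2)^{1/2}\le CN^b\le CN^{r-1}$. For $j\ge1$ we have $\E\|\Pi_jZ_m\Pi_j\|_2^2\le d_j^2\le CN^{2(r-j-1)}$. Let $q=2\lceil\log^2N\rceil$. Since $Z_m$ belongs to the second Gaussian chaos, hypercontractivity gives, for all $j$,
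\[
(\E\|Z_m\|^q)^{1/q}\le CqN^{r-1},\qquad(\E\|\Pi_jZ_m\Pi_j\|^q)^{1/q}\le CqN^{r-j-1}.
\]
As $M^{1/q}\to1$, the error in Theorem \ref{thm:BvH} is $O(q^3/N)$ for all $2p\le q$, both for $N^{-r}E$ and for $z+N^{j-r}E_j$, where $z\in\mathbb R$.

The Gaussian models of $E$ and $E_j$ are $\sqrt MH^\Gamma$ and $\sqrt M\,\Pi_jH^\Gamma\Pi_j$. We take $2p=q$, and note that the $q$-th roots of the dimensions tend to $1$. Lemma \ref{lem:gauss}(1) and Proposition \ref{prop:cov} then give $(\E\|E\|^q)^{1/q}\le CN^r$. If $2j<r$, then $\sigma_{jj}^2/q\to\infty$, and they also give
\begin{equation}\label{eq:edge}
(\E\|N^{j-r}E_j\|^q)^{1/q}\le2\sqrt{c\kappa_j}+o(1).
\end{equation}
Next we take $p$ fixed and $z$ arbitrary. By Lemma \ref{lem:gauss}(3), all the expected moments of $N^{j-r}E_j$ converge to the semicircular ones. For a Lipschitz function $f$, the gradient of $\tr f(N^{j-r}E_j)$ with respect to $G$ has norm at most $C\|G\|N^{j-r}d_j^{-1/2}$. Its variance is therefore $O(N^{4j-2r})$, and the empirical distribution converges in probability. Together with \eqref{eq:edge} and Markov's inequality, this locates both extreme eigenvalues.

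If $2j=r$, then $V_j$ is spanned by the maximally entangled vector of $S_a\otimes S_a$. Hence $E_j=(\Tr W-MD_r)/D_a$, which has variance $M\sigma_{jj}^2$. The central limit theorem applies, since $\Tr W$ is a sum of $MD_r$ independent exponential variables.
\end{proof}

The off-diagonal blocks shift the clusters by an amount comparable to their width. To quantify this, fix $j$ and set
\[
R=\sum_{k\ne j}\frac{\Pi_k}{M(\theta_j-\theta_k)},\qquad\Delta=\|R\|^{-1}\asymp N^{r+\max(j,1)}.
\]

\begin{proposition}\label{prop:shift}
We have $\E\big\|N^{j-r}\,\Pi_jERE\Pi_j-m_j\Pi_j\big\|\to0$.
\end{proposition}
\begin{proof}
Let $F(G)=\Pi_jERE\Pi_j$. Its mean is $\sum_{k\ne j}\sigma_{jk}^2(\theta_j-\theta_k)^{-1}\Pi_j$. For $k\ge1$ we have $\sigma_{jk}^2\le d_k=O(N^{r-2})$, so these terms are $o(N^{r-j})$. If $j\ge1$, the term $k=0$ is then equivalent to $\sigma_a^2/\theta_j\sim N^{r-j}j!/r!$.

For the fluctuations we use Pisier's inequality \cite{Pisier}: $\E\|F-\E F\|\le\frac\pi2\E\|\mathrm dF(G)[G']\|$, where $G'$ is an independent copy of $G$. The derivative is $\Pi_jE'RE\Pi_j$ plus its adjoint, with $E'=(G'G^*+GG'^*)^\Gamma$. Given $G$, the matrix $E'$ is centred Gaussian, and $\langle v,E'w\rangle$ has second moment at most $4\|G\|^2$ for unit $v,w$. By \eqref{eq:net},
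\[
\E\|F-\E F\|\le C\sqrt{d_j}\;\Delta^{-1}\,\E\big[\|G\|\,\|E\|\big]=O(N^{r-j-1}).\qedhere
\]
\end{proof}

\section{Many bosons and localization}\label{sec:loc}

In this section and the next two, we work along a sequence such that
\[
r\to\infty,\qquad N\ge2\text{ is arbitrary},\qquad L/T\to\ell\in[0,\infty].
\]
For each cut, let $\beta_a=\binom ra$, and let $X_a$ be the compression of $H^\Gamma$ to $V_0=\cH_{a,b}$. For the balanced cut we drop the index and write $\beta,\sigma,\tau,T,X$, in agreement with \eqref{eq:TL}. We have
\[
M_*=\beta^2\Lambda^2,\qquad\Lambda:=\sqrt T\,\psi\big(\sqrt{L/T}\big),\qquad\psi(s):=\begin{cases}2&s\le1,\\ s+1/s&s\ge1,\end{cases}
\]
and $\Lambda\ge\max(2\sqrt T,\sqrt L)$. A cut is called \emph{central} if $a\ge r/2-r^{2/3}$.

\begin{lemma}\label{lem:sizes}
We have $L\ge\log(r/2)$. Every cut satisfies $\log\dim\cK\le4L$ and $\beta_a\sigma_a^2\le\beta\sigma^2$. Uniformly over central cuts, $\beta_a\tau_a\le(1+o(1))\beta\sqrt T$.

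If $\ell>0$, then $N=O(\log\log r)$ and $L\sim(2N-3)\log r$. In that case, uniformly over central cuts and up to factors $1+O(r^{-1/2})$,
\begin{equation}\label{eq:sizes}
\dim\cH_{a,b}\approx e^L,\qquad\tau_a^2\approx T_a\approx\frac{\dim\cH_{r,r}}{\dim\cH_{a,b}}\approx2^{2N-3}.
\end{equation}
\end{lemma}
\begin{proof}
For the balanced cut, $e^L\ge(D_a-D_{a-1})D_b\ge D_b\ge r/2$ and $D_r\le D_b^2$. For any cut, $\dim\cK\le D_r^2\le e^{4L}$. As a function of the cut, $\beta_a\sigma_a^2$ is proportional to $1/((N+a-1)!\,(N+b-1)!)$, which is largest at the balanced cut. The numbers $q_a$ of the central cuts differ by $o(1)$, so Proposition \ref{prop:cov}(3) gives the bound on $\beta_a\tau_a$.

Let $\ell>0$. For the balanced cut, $D_r/D_a\le\sigma^2\le2T\le CL\le C\log D_r$. If $N>r$, then
\[
\frac{D_r}{D_a}=\prod_{k=a+1}^r\Big(1+\frac{N-1}k\Big)\ge2^{b-1}\frac Nr,\qquad\log D_r\le r\log N,
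\]
which is impossible for large $r$. So $N\le r$, and $D_r/D_a=\prod_{i=1}^{N-1}\frac{r+i}{a+i}\ge(4/3)^{N-1}$, while $\log D_r\le N\log(r+1)$. This forces $N=O(\log\log r)$.

It follows that, for $r/3\le k,l\le r$ and up to factors $1+O(N^2/r)$,
\[
D_k\approx\frac{k^{N-1}}{(N-1)!},\qquad\dim\cH_{k,l}\approx\frac{(N-1)(k+l)(kl)^{N-2}}{(N-1)!^2}.
\]
Central cuts satisfy $4ab=r^2(1+O(r^{-2/3}))$. The remaining claims follow from this and Proposition \ref{prop:cov}(3).
\end{proof}

For the rest of this section we assume $\ell>0$. The error term $\sqrt{\log d}$ of Lemma \ref{lem:gauss} is then not negligible, and we shall replace the $X_a$ by one much smaller matrix.

Let $\mathcal E$ be the space of operators on $S_r$ whose partial trace over one factor vanishes. It is stable under adjoints, and under conjugation by $U^{\otimes r}$ it is isomorphic to $\cH_{r,r}$. Let $u\mapsto u^\circ$ be the orthogonal projection on $\mathcal E$. For $u\in\mathcal E$ and any cut, $Ju^\Gamma=0$ and $u^\Gamma J^*=0$, so that $u^\Gamma$ is supported on $V_0$.

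Thus $X_a$ is the sum of $(H^\circ)^\Gamma$ and of an independent Gaussian matrix. By Schur's lemma and \eqref{eq:sizes}, the expected square of the latter is the scalar $\tau_a^2-\dim\cH_{r,r}/\dim\cH_{a,b}=O(Tr^{-1/2})$. Both $T$ and $L$ are $O(\log^2r)$. Applying \eqref{eq:NCK} to the direct sum over the central cuts, we get
\begin{equation}\label{eq:circ}
\E\max_{a\text{ central}}\|X_a-(H^\circ)^\Gamma\|=o(1).
\end{equation}

Let $|\mu\rangle$, for $\mu\in\mathbb N^N$, be the occupation number basis of the symmetric subspaces. Define $h$ on $\cK$ by
\[
h\,|\mu,\nu\rangle=(\mu_2-\mu_1+\nu_1-\nu_2)\,|\mu,\nu\rangle .
\]
This is the image of $\operatorname{diag}(1,-1,0,\dots,0)$ under the differential of $\pi$, and $-r\le h\le r$. Let $K=\log^3r$, and let $Q_\pm$ be the spectral projections $\mathbf 1[\pm h\ge r-K]$. They are mutually orthogonal and have rank at most $(K+1)^{2N}$. Using the \emph{balanced} cut, we define for Hermitian $u$ the operator
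\[
Y(u)=Q_+(u^\circ)^\Gamma Q_-+Q_-(u^\circ)^\Gamma Q_+
\]
on the range of $Q_++Q_-$. Its spectrum is symmetric, its norm is that of either summand, and
\begin{equation}\label{eq:Y}
\sqrt2\,\|Y(u)\|\le\|Y(u)\|_2\le\|u\|_2,\qquad\E\,Y(H)^2\le\tau^2I .
\end{equation}

\begin{proposition}\label{prop:loc}
If $\ell>0$, then uniformly in $\lambda\ge0$,
\[
\E\max_{a\text{ central}}\|(H^\circ)^\Gamma\|\le(1+o(1))\Big(\lambda+e^L\,\E\big(\|Y(H)\|-\lambda\big)_+\Big).
\]
\end{proposition}
\begin{proof}
Fix a central cut and a Hermitian $u\in\mathcal E$. All error terms below are uniform in both.

\emph{Step 1: changing the cut.} In terms of multinomial coefficients,
\[
\langle\mu,\nu|u^\Gamma|\mu',\nu'\rangle=\Bigg(\frac{\binom a\mu\binom b\nu\binom a{\mu'}\binom b{\nu'}}{\binom r{\mu'+\nu}\binom r{\mu+\nu'}}\Bigg)^{1/2}\langle\mu'+\nu|u|\mu+\nu'\rangle .
\]
Label the basis vectors $|\mu,\nu\rangle$ in the range of $Q_+$ by $(\mu_i)_{i\ne2}$ and $(\nu_i)_{i\ne1}$. Label the basis vectors $|\mu',\nu'\rangle$ in the range of $Q_-$ by $(\mu'_i)_{i\ne1}$ and $(\nu'_i)_{i\ne2}$. The sets of labels do not depend on the cut, and for given labels neither do $\mu'+\nu$ and $\mu+\nu'$. Also $\binom a\mu=\ff ak/\prod_{i\ne2}\mu_i!$ with $k\le K$, so this coefficient changes by a factor $1+O(Kr^{-1/3})$ when we pass to the balanced cut. The same holds for the other three. Hence $Q_+u^\Gamma Q_-$ is obtained from its balanced version by left and right multiplication with diagonal matrices of norm $1+o(1)$, and
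\begin{equation}\label{eq:cutchange}
\|Q_+u^\Gamma Q_-\|\le(1+o(1))\|Y(u)\|.
\end{equation}

\emph{Step 2: characters.} Let $\chi_{k,l}(s)$ be the trace of $e^{-s(k+l-h)}$ on $\cH_{k,l}$. Since $\cK_{k,l}\cong\cH_{k,l}\oplus\cK_{k-1,l-1}$,
\[
\chi_{k,l}(s)=\zeta_k\zeta_l-e^{-2s}\zeta_{k-1}\zeta_{l-1},\qquad\zeta_k=\sum_{\mu_2+\dots+\mu_N\le k}e^{-s(2\mu_2+\mu_3+\dots+\mu_N)}.
\]
We have $\zeta_\infty=(1-e^{-2s})^{-1}(1-e^{-s})^{2-N}$, and a union bound gives $0\le1-\zeta_k/\zeta_\infty\le Ne^{-sk/N}$. Let $s\asymp1/\log r$, so that $Ns\to0$, and let $k,l\ge r/3$. Then
\[
\chi_{k,l}(s)\sim(1-e^{-2s})\zeta_\infty^2\sim\tfrac12s^{3-2N}.
\]
Take $s_1=1/\log r$, $s_2=1/\log^2r$ and $s=s_1+s_2$. By \eqref{eq:sizes},
\begin{equation}\label{eq:gamma}
\gamma:=\frac{\chi_{r,r}(s)}{\dim\cH_{r,r}}\ \sim\ \gamma':=\frac{\chi_{a,b}(2s_1)}{\dim\cH_{a,b}}\ \ge\ (1-o(1))e^{-L}.
\end{equation}

\emph{Step 3: the localization identity.} By \eqref{eq:equiv}, the map $u^\Gamma\mapsto e^{-s(r-h)}u^\Gamma e^{-s(r+h)}$ corresponds to the operator $e^{-s(2r-h)}$ on $\mathcal E\cong\cH_{r,r}$. We average its conjugates over the Haar measure. Schur's lemma gives
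\begin{equation}\label{eq:identity}
\gamma\,u^\Gamma=\int\pi(U)\,e^{-s(r-h)}\,(u^U)^\Gamma\,e^{-s(r+h)}\,\pi(U)^*\dd U .
\end{equation}
Choose unit vectors $v,w\in V_0$ with $\langle v,u^\Gamma w\rangle=\|u^\Gamma\|$, and let
\[
f(U)=\|e^{-s_1(r-h)}\pi(U)^*v\|\;\|e^{-s_1(r+h)}\pi(U)^*w\|.
\]
Then $f\le1$. Moreover $\int f\dd U\le\gamma'$, by Cauchy--Schwarz, Schur's lemma and the fact that $h$ and $-h$ are conjugate under $\pi$. Since $e^{-s_2K}=1/r$, we also have
\[
\|e^{-s_2(r-h)}(u^U)^\Gamma e^{-s_2(r+h)}\|\le\|Q_+(u^U)^\Gamma Q_-\|+2\|u^\Gamma\|/r .
\]
We insert these bounds and \eqref{eq:cutchange} in \eqref{eq:identity}:
\[
\gamma\|u^\Gamma\|\le\frac{2\gamma'}r\|u^\Gamma\|+(1+o(1))\Big(\gamma'\lambda+\int\big(\|Y(u^U)\|-\lambda\big)_+\dd U\Big).
\]
By \eqref{eq:gamma}, $\|u^\Gamma\|\le(1+o(1))\big(\lambda+e^L\int(\|Y(u^U)\|-\lambda)_+\dd U\big)$. This bound does not depend on the cut. We conclude by taking $u=H^\circ$, whose law is invariant under $u\mapsto u^U$.
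\end{proof}

\section{An entropy bound for symmetric tensors}\label{sec:entropy}

In the crossover regime we need to know that a deviation of $H$ can act only in few directions. For $v\in\cK$, let $\|v\|_\infty=\max_{x,y}|\langle v,e_{x,y}\rangle|$.

\begin{lemma}\label{lem:inverse}
For any cut, any unit vectors $v,w\in\cK$, any operator $u$ on $S_r$ with $\|u\|_2\le1$ and any integer $k\ge0$,
\[
|\langle v,u^\Gamma w\rangle|^4\le\Big(\frac br\Big)^k+e^6N^{4k}\Big(\frac{(r+a)(r+b)}{ab}\Big)^{N-1}\|v\|_\infty^4 .
\]
\end{lemma}
\begin{proof}
Let $\tilde w\in S_b\otimes S_a$ be $\bar w$ with its two factors exchanged. Both $v$ and $\tilde w$ have a left and a right factor. Let $\mathcal P$ be the projection which symmetrizes the two left factors of $v\otimes\tilde w$ together, and the two right factors together. Then
\[
|\langle v,u^\Gamma w\rangle|\le\|P(wv^*)^\Gamma P\|_2=\|\mathcal P(v\otimes\tilde w)\|.
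\]
Grouping left and right factors, we view $\xi=v\otimes\tilde w\otimes v$ as a vector of $(\C^N)^{\otimes(r+a)}\otimes(\C^N)^{\otimes(r+b)}$. Let $\mathcal P_1$, respectively $\mathcal P_3$, be the average over the subgroup of $\mathfrak S_{r+a}\times\mathfrak S_{r+b}$ which preserves the set of positions of the first, respectively the last, copy of $v$. On $\xi$, each of them acts as $\mathcal P$ on the other two vectors. Therefore
\begin{equation}\label{eq:three}
\langle\xi,\mathcal P_3\mathcal P_1\xi\rangle=\|(v^*\otimes I)\mathcal P(v\otimes\tilde w)\|^2\ge\|\mathcal P(v\otimes\tilde w)\|^4 .
\end{equation}

Consider the left side, with $m=r+a$. In an irreducible representation of $\mathfrak S_m$, the stabilizer of an $a$-set fixes a line if the shape is $(m-i,i)$ with $i\le a$, and fixes only $0$ otherwise. For two disjoint $a$-sets, the overlap of the two lines is the modulus of the normalized eigenvalue of the Kneser graph. By \cite{Lovasz} this equals
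\[
\binom{m-a-i}{a-i}\Big/\binom{m-a}a=\ff ai/\ff ri\le(a/r)^i.
\]
The same holds on the right side with $b$ in place of $a$. Let $\Xi$ be the projection on the isotypic components whose left and right shapes both have the form $(m-i,i)$ with $i\le k$. It commutes with $\mathcal P_1$ and $\mathcal P_3$, so
\begin{equation}\label{eq:Xi}
\langle\xi,\mathcal P_3\mathcal P_1\xi\rangle\le(b/r)^k+\langle\xi,\Xi\xi\rangle .
\end{equation}

Let $\Theta_x=xx^*+\frac1N(I-xx^*)$. By Schur--Weyl duality, $\int\Theta_x^{\otimes m}\dd x$ acts on the component of shape $\lambda$ as the ratio of Schur polynomials $s_\lambda(1,\frac1N,\dots,\frac1N)/s_\lambda(1,\dots,1)$. For $\lambda=(m-i,i)$, the numerator is at least $N^{-i}$, and the denominator is at most $D_{m-i}D_i\le D_mN^i$. Hence
\[
\langle\xi,\Xi\xi\rangle\le N^{4k}D_{r+a}D_{r+b}\iint\langle v,(\Theta_x^{\otimes a}\otimes\Theta_y^{\otimes b})v\rangle^2\,\langle\tilde w,(\Theta_x^{\otimes b}\otimes\Theta_y^{\otimes a})\tilde w\rangle\dd x\dd y .
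\]
The restriction of $\Theta_x^{\otimes l}$ to $S_l$ equals $\E(gg^*)^{\otimes l}/l!$, where $g$ is a complex Gaussian vector of covariance $\Theta_x$. It is thus a positive combination of projections $(zz^*)^{\otimes l}$, with total weight equal to its trace, which is at most $(1-1/N)^{1-N}\le e$. So the first inner product is at most $e^2\|v\|_\infty^2$. By Schur's lemma, the integral of the second is at most $e^2/(D_aD_b)$. Finally, $D_{r+l}/D_l\le((r+l)/l)^{N-1}$. These bounds, \eqref{eq:three} and \eqref{eq:Xi} prove the lemma.
\end{proof}

\begin{proposition}\label{prop:entropy}
Assume $0<\ell<\infty$, and let $\cC=\{Y(u)w:u=u^*,\ \|u\|_2\le1,\ \|w\|\le1\}$. For each fixed $\epsilon>0$, the set $\cC$ can be covered by $e^{o(\tau^2)}$ balls of radius $\epsilon$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:sizes}, $\tau^2\asymp4^N\asymp N\log r$. So $N\to\infty$ and $\log K=O(N)$. For the balanced cut, let $\cC_0=\{u^\Gamma w:\|u\|_2\le1,\|w\|\le1\}$. Then $\cC\subseteq Q_+\cC_0+Q_-\cC_0$. By symmetry, and since $\epsilon$ is arbitrary, it suffices to cover $Q_+\cC_0$ at radius $3\epsilon$.

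Fix $k$ with $(2/3)^k\le\epsilon^4$. We have $b/r\le2/3$ and $(r+a)(r+b)/(ab)=9+O(r^{-2})$. For large $r$, Lemma \ref{lem:inverse} thus gives
\[
|\langle v,z\rangle|\le\epsilon\|v\|+A\|v\|_\infty\qquad(v\in\cK,\ z\in\cC_0),\qquad A:=e^{3/2}N^k3^{N/2}.
\]
The set $\{e_{x,y}\}$ is stable under multiplication by phases. By the Hahn--Banach theorem, each point of $\cC_0$ is within distance $\epsilon$ of $A\operatorname{conv}\{e_{x,y}\}$.

We claim that $\{Q_+e_{x,y}\}$ has an $(\epsilon/A)$-net of cardinality $e^{O(N^2)}$. In the vector $e_{x,y}$, the numbers $b-\nu_1$ and $a-\mu_2$ are binomial with success probabilities $1-|y_1|^2$ and $1-|x_2|^2$. If one of these probabilities exceeds $9K/r$, Chernoff's bound gives $\|Q_+e_{x,y}\|^2\le e^{-K/2}\le(\epsilon/A)^2$.

Otherwise, up to a global phase, we may assume $y_1,x_2>0$. We parametrize $y,x$ by their remaining coordinates $y',x'$, which have norm at most $3\sqrt{K/r}$. Along a path we have
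\[
\Big\|\frac{\mathrm d}{\mathrm dt}y^{\otimes b}\Big\|^2=b\|\dot y\|^2+b(b-1)|\langle y,\dot y\rangle|^2,\qquad|\langle y,\dot y\rangle|\le\|y'\|\,\|\dot y'\|,
\]
and likewise for $x$. So the parametrization is $C\sqrt{Kr}$-Lipschitz, and $(CKA/\epsilon)^{4N}$ points suffice. This proves the claim.

We finish with Maurey's sampling argument \cite{Maurey}: a convex combination of vectors of norm at most $A$ is within distance $A/\sqrt m$ of an average of $m$ of them. With $m=\lceil A^2/\epsilon^2\rceil$, we obtain a $3\epsilon$-net of $Q_+\cC_0$ whose cardinality has logarithm $O(N^{2k+2}3^N)=o(4^N)$.
\end{proof}

\section{The edge of the Gaussian model}\label{sec:edge}

We first bound the tail which appears in Proposition \ref{prop:loc}.

\begin{lemma}\label{lem:tail}
If $\ell>0$, then $e^L\,\E\big(\|Y(H)\|-(1+\epsilon)\Lambda\big)_+\to0$ for every fixed $\epsilon>0$.
\end{lemma}
\begin{proof}
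By \eqref{eq:Y} and Lemma \ref{lem:gauss}(2), for every $\eta>0$,
\begin{equation}\label{eq:EY}
\E\|Y(H)\|\le(2+\eta)\tau+C_\eta\sqrt{N\log K},\qquad\P\big[\|Y(H)\|\ge\E\|Y(H)\|+s\big]\le e^{-s^2}.
\end{equation}
If $\ell=\infty$, the mean is $o(\sqrt L)$ and $\Lambda\ge\sqrt L$. The claim follows by integrating the tail.

Let now $\ell<\infty$. Fix $\vartheta>\vartheta'>\max(1,\sqrt\ell)$ such that $z:=\vartheta+1/\vartheta<(1+\epsilon)\psi(\sqrt\ell)$. Fix $z'\in(2,z)$, and put $\delta=\frac12(1/\vartheta'-1/\vartheta)(z-z')^2$. Let $[x]$ be the point of $[-z',z']$ nearest to $x$, and let $f(x)=1/(z-[x])$. Denote by $\mathcal A$ the set of Hermitian $H_0$ for which $Y_0:=Y(H_0)/\tau$ satisfies
\begin{equation}\label{eq:good}
\|Y_0\|\le z'\qquad\text{and}\qquad\langle v,f(Y_0)v\rangle\le\|v\|^2/\vartheta+\delta\quad\text{for all }v\in\sqrt2\,\vartheta'\cC .
\end{equation}

\emph{Step 1: $\P[H\in\mathcal A]\to1$.} The first condition follows from \eqref{eq:EY}, since $N\log K=o(\tau^2)$. For the second, expand $f$ as a geometric series in $[x]$. The odd terms have zero mean. By Lemma \ref{lem:gauss}(1) and dominated convergence,
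\[
\|\E f(Y(H)/\tau)\|\le\sum_{p\ge0}\frac{\min\{z'^{\,2p},\,\Cat_p(1+p/\tau^2)^p\}}{z^{2p+1}}\longrightarrow\sum_{p\ge0}\frac{\Cat_p}{z^{2p+1}}=\frac1\vartheta .
\]
A Lipschitz function acts on Hermitian matrices as a Lipschitz map for $\|\cdot\|_2$, with the same constant. So for bounded $v$, the quantity $\langle v,f(Y(H)/\tau)v\rangle$ is $C/\tau$-Lipschitz in $H$. It exceeds its mean by $\delta/3$ with probability at most $e^{-\tau^2/C}$. We take a union bound over a fine enough net from Proposition \ref{prop:entropy}. As $f$ is bounded, the inequality extends from the net to all of $\sqrt2\,\vartheta'\cC$.

\emph{Step 2: if $H_0\in\mathcal A$ and $u$ is Hermitian with $\|u\|_2\le\sqrt2\,\vartheta'\tau$, then $\|Y(H_0+u)\|\le z\tau$.} Let $B=Y(u)/\tau$, and let $B_+$ be its positive part. By \eqref{eq:Y}, $\|B\|\le\vartheta'$. If the claim fails, then $\lambda_{\max}(Y_0+B_+)>z$, because $Y(H_0+u)$ has symmetric spectrum. By continuity, there are $s\in(0,1]$ and a unit vector $w$ such that
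\[
v:=(z-Y_0)w=sB_+w .
\]
Then $\|v\|\ge z-z'$, and $v=B(s\mathbf 1_{B>0}w)$ belongs to $\sqrt2\,\vartheta'\cC$. Moreover $f(Y_0)=(z-Y_0)^{-1}$, so
\[
\langle v,f(Y_0)v\rangle=\langle sB_+w,w\rangle\ge\|v\|^2/\vartheta'\ge\|v\|^2/\vartheta+2\delta .
\]
This contradicts \eqref{eq:good}.

\emph{Step 3.} Once $\P[H\in\mathcal A]\ge1/2$, Gaussian isoperimetry gives $\P[\operatorname{dist}(H,\mathcal A)>t]\le e^{-t^2/2}$. By Step 2 and \eqref{eq:Y},
\[
\P\big[\|Y(H)\|>z\tau+s\big]\le e^{-(\vartheta'\tau+s)^2}\qquad(s\ge0).
\]
Eventually $z\tau\le(1+\epsilon)\Lambda$, and $L-\vartheta'^{\,2}\tau^2\to-\infty$. Integrating over $s$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:gaussedge}
For every $\ell\in[0,\infty]$,
\[
(1-o(1))\Lambda\le\E\,\lambda_{\max}(X)\le\E\max_{a\text{ central}}\frac{\beta_a}\beta\|X_a\|\le(1+o(1))\Lambda .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} If $\ell=0$, then \eqref{eq:max} and Lemmas \ref{lem:gauss}(2) and \ref{lem:sizes} give the bound $(2+\epsilon+o(1))\sqrt T+C_\epsilon\sqrt L$, which suffices. If $\ell>0$, we use $\beta_a\le\beta$, estimate \eqref{eq:circ}, Proposition \ref{prop:loc} with $\lambda=(1+\epsilon)\Lambda$, and Lemma \ref{lem:tail}.

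\emph{Lower bound: a planted spike.} For orthonormal $x,y$, consider the unit Hermitian operator
\[
u_{x,y}=\big((yx^*)^{\otimes r}+(xy^*)^{\otimes r}\big)/\sqrt2 .
\]
The vectors $e_{x,y}$ and $e_{y,x}$ are orthonormal and lie in $V_0$. By \eqref{eq:equiv}, $u_{x,y}^\Gamma=(f_+f_+^*-f_-f_-^*)/\sqrt2$, where $f_\pm=(e_{x,y}\pm e_{y,x})/\sqrt2$. Let
\[
m(s)=\E\,\lambda_{\max}(X+s\,u_{x,y}^\Gamma).
\]
By unitary invariance, $m$ does not depend on $(x,y)$. It is convex, and it is even, since a change in the phase of $x$ turns $u_{x,y}$ into $-u_{x,y}$. So it is nondecreasing on $[0,\infty)$. Testing against $f_+$ gives $m(s)\ge s/\sqrt2$.

Suppose $\ell<\infty$, so that $\tau\to\infty$, and let $s/(\sqrt2\tau)\to\vartheta\in[0,\infty)$. We test against $p(X/\tau)f_+$, where $p$ is a real polynomial with $\int p^2\dd\mathrm{SC}=1$. By Lemma \ref{lem:gauss}(3), the Rayleigh quotient divided by $\tau$ converges in probability to
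\[
\int xp^2\dd\mathrm{SC}+\vartheta\Big(\int p\dd\mathrm{SC}\Big)^2=2\sum_{k\ge0}p_kp_{k+1}+\vartheta p_0^2 .
\]
Here the $p_k$ are the coefficients of $p$ in the orthonormal Chebyshev basis. Long constant sequences make this expression at least $2-o(1)$. For $\vartheta>1$, truncations of $p_k\propto\vartheta^{-k}$ bring it arbitrarily close to $\vartheta+1/\vartheta$. Since $\lambda_{\max}$ has variance at most $1$, we obtain
\begin{equation}\label{eq:spike}
\liminf m(s)/\tau\ge\psi(\vartheta).
\end{equation}
With $s=0$, this settles the case $\ell=0$.

\emph{Lower bound: finding a spike.} Let $\ell>0$. Consider the orthonormal pairs
\[
y\propto(1,\eta_2,\eta_3,\dots,\eta_N),\qquad x\propto\Big(-\bar\eta_2-\sum_{k\ge3}\bar\eta_k\eta'_k,\ 1,\ \eta'_3,\dots,\eta'_N\Big).
\]
Let each of the $2N-3$ complex parameters run over a square grid of mesh $r^{-1/2}\log r$ in the disc of radius $1/(10N)$. By Lemma \ref{lem:sizes}, there are $e^{(1+o(1))L}$ pairs.

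Two distinct pairs $(x,y)$ and $(\tilde x,\tilde y)$ satisfy $|\langle x,\tilde y\rangle|\le1/2$. We have $1-|\langle y,\tilde y\rangle|^2\ge|y_1\tilde y_k-y_k\tilde y_1|^2$ for all $k$, and similarly for $x$ with the second coordinate. Hence $|\langle x,\tilde x\rangle\langle y,\tilde y\rangle|\le1-\log^2r/(Cr)$. The standard Gaussian variables $\xi_{x,y}=\Tr(Hu_{x,y})$ therefore have pairwise correlations which are uniformly $o(1)$. Fix $\epsilon\in(0,1)$ and let $s_0=(1-\epsilon)\sqrt{2L}$. By the Sudakov--Fernique inequality and concentration, $\max\xi_{x,y}\ge s_0$ with probability tending to one.

Condition on one variable $\xi_{x,y}$ taking a value $s\ge s_0$. The conditional mean of $\lambda_{\max}(X)$ is at least $m(s)-1\ge m(s_0)-1$, and $\lambda_{\max}(X)$ is $1$-Lipschitz in the remaining Gaussian coordinates. A union bound gives
\[
\P\big[\max\xi_{x,y}\ge s_0,\ \lambda_{\max}(X)<m(s_0)-1-3\sqrt{\epsilon L}\big]\le e^{(1+o(1))L}\,e^{-(1-\epsilon)^2L}\,e^{-9\epsilon L/2}\to0 .
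\]
As the variance is at most $1$, we get $\E\lambda_{\max}(X)\ge m(s_0)-3\sqrt{\epsilon L}-O(1)$. If $\ell=\infty$, we use $m(s_0)\ge(1-\epsilon)\sqrt L$. If $\ell<\infty$, we use \eqref{eq:spike} with $\vartheta=(1-\epsilon)\sqrt\ell$. Letting $\epsilon\to0$ ends the proof.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}

\noindent{\bf The clusters.} It remains to combine the two propositions of Section \ref{sec:fixed} through a Schur complement.

\begin{proof}[Proof of Theorem \ref{thm:clusters}]
Fix $j$, with $R$ and $\Delta$ as in Section \ref{sec:fixed}. By Proposition \ref{prop:diag}, $\|E\|\le\Delta/4$ with probability tending to one. We work on this event.

Let $\lambda=\lambda_{j,i}$. Weyl's inequality gives $|\lambda-M\theta_j|\le\|E\|$. Let $B$ be the compression of $W^\Gamma-\lambda$ to $V_j^\perp$. On this subspace, $B$ differs from $-R^{-1}$ by at most $2\|E\|\le\Delta/2$. Hence $B$ is invertible, it has exactly $d_0+\dots+d_{j-1}$ negative eigenvalues, and $\|B^{-1}+R\|\le4\|E\|/\Delta^2$.

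The inertia of $W^\Gamma-\lambda$ is the sum of the inertia of $B$ and of that of the Schur complement
\[
M\theta_j-\lambda+E_j-\Pi_jEB^{-1}E\Pi_j .
\]
So the $i$-th smallest eigenvalue of this complement is zero. Writing $\lambda_i(\cdot)$ for the $i$-th smallest eigenvalue on $V_j$, we obtain
\[
\max_i\big|\lambda_{j,i}-M\theta_j-\lambda_i(E_j+\Pi_jERE\Pi_j)\big|\le4\|E\|^3/\Delta^2 .
\]
The right-hand side has expectation $O(N^{r-2\max(j,1)})=o(N^{r-j})$. By Proposition \ref{prop:shift},
\[
\max_i\big|x_{j,i}-m_j-\lambda_i(N^{j-r}E_j)\big|\to0
\]
in probability. Proposition \ref{prop:diag} now gives all the claims.
\end{proof}

Since $|x_{0,i}|\le N^{-r}\|E\|$, the moments of the lowest cluster also converge in expectation, which is the mode of convergence used in \cite{DNT}.

\medskip
\noindent{\bf The threshold.} When $r\to\infty$, the environment is much larger than $S_r$, and the following comparison applies.

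\begin{theorem}[{\cite[Proposition 3.1]{ASY}}]\label{thm:ASY}
Let $\rho$ be a random state on $\C^D$ induced by an environment of dimension $M$, and let $H'$ be a standard Gaussian vector in the traceless Hermitian $D\times D$ matrices. If $D\to\infty$ and $M/D\to\infty$, then
\[
\E\,\phi(\rho-I/D)=(1+o(1))\,\frac{\E\,\phi(H')}{D\sqrt M},
\]
uniformly over the gauges $\phi$ of convex bodies of traceless Hermitian matrices having $0$ in their interior.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By passing to subsequences, we may assume that either $r$ is constant, or $r\to\infty$ and $L/T\to\ell\in[0,\infty]$. If $r$ is constant, then $N\to\infty$ and $M_*\sim\max_a4N^r/(a!\,b!)$, the maximum being attained at the balanced cut. Corollary \ref{cor:fixed} gives the result.

Let now $r\to\infty$. For a Hermitian operator $u$ on $S_r$ and a cut $(a,b)$, put
\[
\phi_a(u)=\lambda_{\max}\big(-(P^\Gamma)^{-1/2}u^\Gamma(P^\Gamma)^{-1/2}\big).
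\]
Then $u^\Gamma\ge0$ if and only if $\phi_a(u)\le0$. Let $\phi$ be either $\max_a\phi_a$ or $\phi_{\lfloor r/2\rfloor}$. It suffices to show that, for both choices,
\begin{equation}\label{eq:goal}
\phi(W)/M\to c^{-1/2}-1\quad\text{in probability.}
\end{equation}
The function $\phi$ is convex and positively homogeneous, and $\phi(u+sP)=\phi(u)-s$. By Lemma \ref{lem:mean}, it is $\beta$-Lipschitz for $\|\cdot\|_2$.

\emph{Step 1: $\E\phi(H)\sim\beta\Lambda=\sqrt{M_*}$.} Compressing to $V_0$ gives $\phi(H)\ge\beta\lambda_{\max}(-X)$. Since $-X$ has the law of $X$, the lower bound follows from Theorem \ref{thm:gaussedge}.

For the upper bound, note that $\theta_j\ge n/\beta_a$ for $j\ge1$. Hence, for every cut,
\[
|\phi_a(H)|\le\beta_a\|H^\Gamma\|\qquad\text{and}\qquad|\phi_a(H)|\le\beta_a\|X_a\|+3n^{-1/2}\beta_a\|H^\Gamma\|.
\]
By Lemmas \ref{lem:gauss}(2) and \ref{lem:sizes},
\[
\beta_a\E\|H^\Gamma\|\le C\beta_a(\sigma_a+\sqrt L)\le C\sqrt{\beta_a\beta}\,\Lambda .
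\]
A cut which is not central has $\beta_a/\beta\le(r+1)e^{-2r^{1/3}}$ by Hoeffding's inequality. These cuts thus contribute $o(\beta\Lambda)$ in total. For the central cuts, \eqref{eq:max} gives $\E\max_a\beta_a\|H^\Gamma\|\le C\beta\Lambda$. As $n\to\infty$, Theorem \ref{thm:gaussedge} yields the upper bound.

\emph{Step 2: the mean of $\phi(W)$.} By Lemma \ref{lem:mean}, $D_r=\Tr P^\Gamma\ge D_aD_b/\beta$ for the balanced cut. Therefore $M_*\ge2\beta^2\sigma^2\ge2\beta D_r$, and $M/D_r\to\infty$.

On traceless operators, $\phi$ is the gauge of the set of $u$ such that $(P+u)^\Gamma\ge0$ for the relevant cuts. This set is convex and has $0$ in its interior. It is compact, because $(P+u)^\Gamma$ has fixed trace. Also $\E\phi(H')=\E\phi(H)$, where $H'$ is the traceless part of $H$. Finally, $\Tr W$ is independent of $\rho$ and has mean $MD_r$. Theorem \ref{thm:ASY} and Step 1 give
\[
\E\phi(W)=MD_r\,\E\phi(\rho-P/D_r)-M=(1+o(1))\sqrt{MM_*}-M .
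\]

\emph{Step 3: concentration.} The gradient of $G\mapsto\phi(GG^*)$ has norm at most $2\beta\|G\|$. By the Poincar\'e inequality and \eqref{eq:net},
\[
\Var\phi(W)\le C\beta^2M\le CM^2/\Lambda^2 .
\]
Since $\Lambda^2\ge L\to\infty$, this proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a fixed number of bosons and $M\sim cN^r$, the bulk and the outlier found in \cite{DNT} are the first case of a family of clusters, one for each irreducible component of $S_a\otimes S_b$. We have determined their limiting distributions and their edges. For $N+r\to\infty$, we have found the PPT threshold to leading order, and we have seen that it changes its nature when $4^N$ is comparable to $N\log r$.

Several questions remain. We have not treated the critical case $M\sim M_*$. For $r\to\infty$, we have obtained neither the full spectrum nor the threshold of a single unbalanced cut. It would also be interesting to locate the separability threshold for many bosonic qubits, since its distance to $M_*$ measures a range of bound entanglement of the kind observed numerically in \cite{LDB}.

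\end{document}
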